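\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\dive}{div}

\title{\bf The voltage required to hold a designed equilibrium of the Vlasov-Poisson system by wall electrodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Maxwellian equilibrium of the Vlasov-Poisson system, designed by means of a bounded $H^1$ external potential, is considered in a smooth bounded convex domain of dimension $n=2$ or $3$ with an absorbing wall. The problem is to keep a suitably prepared plasma, at every instant of a unit time interval, within $L^1$ distance $\eps$ of this equilibrium, using only time-dependent voltages on the wall. A drift velocity with fixed $L^2$ and local Lipschitz bounds is tolerated. A dichotomy is proved. If the design potential is a harmonic function plus a ponderomotive potential, a voltage polynomial in $1/\eps$ suffices, for suitable drift bounds. For every other design the problem is still solvable, and the least voltage over all waveforms is $\exp\exp\big(\eps^{-1/(n-1)+o(1)}\big)$. All nonzero optimal designs in the framework of Borz\`i, Infante and Mascali are of the second kind.
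\end{abstract}

\section{Introduction}

Ion traps, particle beams and non-neutral plasma experiments depend on keeping a cloud of charges in a prescribed shape, by means of electrodes that the cloud must not touch. Borz\`i, Infante and Mascali \cite{BIM} proposed to select this shape by optimization. Their design variable is an external potential $u$, and their state is the corresponding Maxwellian equilibrium of the Vlasov-Poisson system; see also \cite{BIMS}. They observe that their potentials are generated by charges placed inside the vessel, and they mention, without analysing it, the alternative of a field generated outside.

That alternative is much more restrictive, because the potential of external electrodes is harmonic in the vessel. By Earnshaw's theorem \cite{Earnshaw}, a static harmonic potential has no wells. The classical remedy is the Paul trap \cite{Paul}: a rapidly oscillating harmonic potential acts on average as a ponderomotive potential $\frac12\sum_j|\nabla h_j|^2$, with $h_j$ harmonic \cite{GM,Gerlich}. Such potentials can have wells, and their zero sets can be designed \cite{Wes}, but they are subharmonic and real analytic. This leaves two questions. Can other equilibria be held from the wall, if arbitrary waveforms are allowed? If so, what voltage does it take?

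We answer both questions for the nonlinear system, in smooth bounded convex domains of dimension $n=2,3$ with an absorbing wall, and for designs $u\in H^1\cap L^\infty$. We require that the distribution function be within $\eps$ of the target in $L^1$ at every instant of $[0,1]$, up to a drift velocity with fixed $L^2$ and local Lipschitz bounds. The initial state may be prepared within the same tolerance. Our results are:
1) Designs of Paul type can be held with a voltage polynomial in $1/\eps$, for suitable drift bounds;
2) Every design can be held, without drift, with a voltage $A$ such that $\log\log A\le C\eps^{-1/(n-1)}|\log\eps|^{n/(n-1)}$;
3) If the design is not of Paul type, every successful control has $\log\log A\ge c\,\eps^{-1/(n-1)}$;
4) No nonzero optimal design of \cite{BIM} is of Paul type.
The controls in 1) and 2) are open loop, and they work for all time if the voltage may grow polynomially in time. The bound in 3) assumes no periodicity or separation of time scales, so it also applies to feedback controls.

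Earlier work on the control of the Vlasov-Poisson system uses interior particle sources \cite{Glass,GHK}, magnetic fields \cite{Knopf}, or electric fields that need not satisfy the vacuum equations \cite{ELWY}. Averaging of an oscillating focusing field is studied in \cite{FSS}. We are not aware of an earlier determination of the cost of confinement by vacuum fields.

Several of our tools are classical. Stability is obtained from the relative free energy, as in \cite{CCD}. The upper bound uses Runge's pole pushing \cite{Gardiner}. Harmonic functions that are large only along a thin needle are also the basis of Ikehata's probe method \cite{Ikehata}. Here we arrange such needles in a self-similar tree and enclose them in a radio-frequency shield, which keeps the particles out. The lower bound is modelled on Domar's proof \cite{Domar} of Levinson's $\log\log$ theorem; see \cite{Logunov} for the harmonic version of that theorem. These static results do not apply directly, since a huge field may oscillate too fast to disturb the plasma. Our argument therefore passes to a shorter time scale at each step of the Domar iteration.

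Section \ref{sec:model} introduces the model, and Section \ref{sec:problem} formulates the minimal voltage problem and the main theorem. Section \ref{sec:rf} justifies radio-frequency confinement with polynomial bounds. Sections \ref{sec:tree} and \ref{sec:lower} prove the doubly exponential upper and lower bounds. Section \ref{sec:opt} treats optimal designs.

\section{The Vlasov-Poisson system with wall electrodes}
\label{sec:model}

Let $\Omega\subset\R^n$, $n\in\{2,3\}$, be a bounded convex domain with smooth boundary and outer normal $\nu$, with $0\in\Omega$. We write $d(x)$ for the distance to $\partial\Omega$, and $\|\cdot\|_p$ for $L^p$ norms. Let $G$ be the inverse of $-\Delta$ with homogeneous Dirichlet conditions. The first and second derivatives of its kernel are bounded by $C|x-y|^{1-n}$ and $C|x-y|^{-n}$, respectively. The maps $G:L^1\to L^2\cap W^{1,1}$ and $\nabla G:L^{5/3}\to L^3$ are bounded.

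As in \cite{BIM}, mass and temperature are equal to one. For $u\in L^\infty(\Omega)$, the Poisson-Boltzmann problem
\[
U_u=G\rho_u,\qquad \rho_u=\Phi(U_u,u),\qquad \Phi(U,u):=\frac{e^{-U-u}}{\int_\Omega e^{-U-u}\,dx},
\]
has a unique solution \cite{GL,DD,BIMS}. The equilibrium designed by $u$ is
\[
F_u(x,v)=(2\pi)^{-n/2}\rho_u(x)\,e^{-|v|^2/2}.
\]
We need a continuity estimate that allows the potential to be very large on a small set.

\begin{lemma}\label{lem:pb}
Let $u_1,u_2\in L^\infty(\Omega)$ satisfy $e^{-u_i}\le\kappa$ and $\int_\Omega e^{-u_i}\ge1/\kappa$. Then, with $C=C(\Omega,\kappa)$,
\[
\|\rho_{u_i}\|_\infty+\|U_{u_i}\|_\infty\le C,\qquad
\|\rho_{u_1}-\rho_{u_2}\|_1\le C\|e^{-u_1}-e^{-u_2}\|_1 .
\]
\end{lemma}
\begin{proof}
Write $U_i=U_{u_i}$. Since $U_i\ge0$ and $\|U_i\|_1\le C$, the integral of $e^{-u_i}$ over $\{U_i\le L\}$ is at least $1/(2\kappa)$ for some $L=L(\Omega,\kappa)$. This bounds the denominator of $\Phi$ from below, and the first estimate follows.

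Put $\delta=\|e^{-u_1}-e^{-u_2}\|_1$, $z=U_1-U_2$ and $\sigma=\Phi(U_2,u_1)-\Phi(U_2,u_2)$, so that $\|\sigma\|_1\le C\delta$. With $\rho^\theta=\Phi(U_2+\theta z,u_1)$, we have
\[
-\Delta z=\rho_{u_1}-\rho_{u_2}=\sigma-Kz,\qquad
Ky:=\int_0^1\rho^\theta\Big(y-\int_\Omega\rho^\theta y\,dx\Big)d\theta .
\]
The operator $K$ is nonnegative on $L^2$ and has norm at most $C$. The function $y=z-G\sigma\in H^1_0$ solves $-\Delta y+Ky=-KG\sigma$. Testing with $y$ gives $\|y\|_2\le C\|G\sigma\|_2\le C\delta$. Hence $\|\sigma-Kz\|_1\le C\delta$.
\end{proof}

A \emph{control} is a function $\varphi(t,x)$, measurable and locally bounded in $t\ge0$ with values in $C^2(\overline\Omega)$, such that $\Delta_x\varphi=0$ in $\Omega$. It is determined by its boundary values, which are the wall voltages. The plasma obeys
\begin{equation}\label{eq:vp}
\begin{gathered}
\partial_tf+v\cdot\nabla_xf-\nabla(U+\varphi)\cdot\nabla_vf=0,\qquad U=G\rho,\quad \rho=\int f\,dv,\\
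f=0\quad\text{for } x\in\partial\Omega,\ v\cdot\nu<0 .
\end{gathered}
\end{equation}
The design potential $u$ does not appear in \eqref{eq:vp}; it only specifies the target.

A \emph{weak solution} is a bounded, nonnegative, weakly continuous distributional solution of \eqref{eq:vp} whose energy $\mathcal E=\frac12\iint|v|^2f+\frac12\|\nabla U\|_2^2$ is locally bounded and satisfies, for all $t$,
\begin{equation}\label{eq:energy}
\mathcal E(t)+\frac12\int_0^t\!\!\int_{\Sigma_+}|v|^2f\;v\cdot\nu\le\mathcal E(0)-\int_0^t\!\!\iint v\cdot\nabla\varphi\,f .
\end{equation}
Here $\Sigma_+=\{(x,v):x\in\partial\Omega,\ v\cdot\nu>0\}$. Weak solutions exist globally for bounded nonnegative data of finite energy and smooth controls \cite{BA}. The controls constructed below are smooth between integer times, so this applies to them interval by interval.

By the usual interpolation, $\rho$ is locally bounded in time with values in $L^{5/3}$, and $\nabla U$ with values in $W^{1,5/3}$. Weak solutions are therefore renormalized and continuous in $L^1_{\rm loc}$, and Green's formula holds with their traces \cite{DL,Mischler}. In particular, the balance laws for $f\log f$ and for $\psi f$ hold with equality, boundary flux included, whenever $\psi$ is locally Lipschitz, $\nabla_v\psi$ is bounded, and $|\psi|+|\nabla_{t,x}\psi|\le C(1+|v|)$.

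\section{The minimal voltage problem}
\label{sec:problem}

In a Paul trap the particles have an oscillating mean velocity, called micromotion. To allow for it, we call a set $\cB$ of vector fields on $\Omega$ a \emph{drift class} if it contains $0$, is bounded in $L^2(\Omega)$, and is bounded in $W^{1,\infty}$ on each compact subset of $\Omega$. Two examples are $\{0\}$ and
\[
\cB_\beta=\{\nabla h:\ \Delta h=0,\ \|\nabla h\|_2\le\beta\}.
\]

We say that a control \emph{holds} $F_u$ with accuracy $\eps$ on $[0,1]$ if there are a weak solution $f$ and a measurable field $b$, with $b(t,\cdot)\in\cB$ and $b(0,\cdot)=0$, such that
\begin{equation}\label{eq:hold}
\iint\big|f(t,x,v)-F_u(x,v-b(t,x))\big|\,dx\,dv\le\eps\qquad\text{for every }t\in[0,1].
\end{equation}
The minimal voltage is
\[
A(\eps)=\inf\big\{\|\varphi\|_{L^\infty((0,1)\times\Omega)}:\ \varphi\text{ holds $F_u$ with accuracy $\eps$ on }[0,1]\big\}.
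\]

A potential is of \emph{Paul type}, $u\in\cP$, if there are harmonic functions $h_0,h_1,\dots$ in $\Omega$ with
\begin{equation}\label{eq:paul}
u=h_0+\frac12\sum_{j\ge1}|\nabla h_j|^2,\qquad\sum_{j\ge1}\|\nabla h_j\|_2^2<\infty .
\end{equation}
By interior estimates, the series converges locally uniformly with all its derivatives.

\begin{theorem}\label{thm:main}
Let $u\in H^1(\Omega)\cap L^\infty(\Omega)$. The following statements hold for all sufficiently small $\eps>0$, with positive constants depending on $\Omega$, $u$ and the drift class.
\begin{enumerate}
\item[(i)] If $u\in\cP$, then $A(\eps)\le\eps^{-C}$ for the drift class $\cB_\beta$, with a suitable $\beta=\beta(u)$.
\item[(ii)] For every $u$ and every drift class, including $\{0\}$,
\[
A(\eps)\le\exp\exp\big(C\eps^{-1/(n-1)}|\log\eps|^{n/(n-1)}\big).
\]
\item[(iii)] If $u\notin\cP$, then for every drift class
\[
A(\eps)\ge\exp\exp\big(c\,\eps^{-1/(n-1)}\big).
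\]
\end{enumerate}
The controls in (i) and (ii) can be chosen so that \eqref{eq:hold} holds for every $t\ge0$, with the voltage at time $t$ at most $(1+t)^N$ times the stated bound, where $N=N(\Omega)$.
\end{theorem}

The three parts are proved in the next three sections.

\section{Confinement by radio-frequency fields}
\label{sec:rf}

Let $h_0,\dots,h_J$ be harmonic in a neighbourhood of $\overline\Omega$, and put
\begin{equation}\label{eq:psi}
\Psi=h_0+\frac12\sum_{j=1}^J|\nabla h_j|^2,\qquad
M=2+J+\sum_{j=0}^J\|h_j\|_{C^3(\overline\Omega)}+\|\rho_\Psi\|_\infty .
\end{equation}
For a distribution $g$ with self-consistent potential $U$, the free energy relative to $F_\Psi$ is
\[
\cF(g)=\iint\Big(g\log\frac g{F_\Psi}-g+F_\Psi\Big)+\frac12\|\nabla(U-U_\Psi)\|_2^2 .
\]
In the following averaging theorem, it is essential that the dependence on $M$ is polynomial.

\begin{theorem}\label{thm:rf}
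There are $C,N$, depending only on $\Omega$, with the following property. For $0<\eps\le1/2$ there exist a control with
\[
\|\varphi(t)\|_\infty\le\big(M(1+t)/\eps\big)^N
\]
and a field $b=\sum_{j=1}^Jc_j(t)\nabla h_j$, with $|c_j|\le\sqrt2$ and $c_j(0)=0$, such that every weak solution with $\|f(0)\|_\infty\le M$ and $\cF(f(0))\le1$ satisfies
\[
\|f(t)-F_\Psi(x,v-b(t,x))\|_1\le C\big(\eps+\cF(f(0))^{1/2}\big)\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}
We define the control on $[k,k+1]$, $k=0,1,\dots$, in terms of $P=M(k+1)/\eps\ge4$. We shall choose, in this order, $\ell=P^{-N_1}$, $\delta=P^{-N_2}$ and $\omega=\lceil P^{N_3}\rceil$, with exponents depending only on $\Omega$.

\emph{Step 1: a barrier at the wall.}
Take a maximal $\ell$-separated set of points $y$ on the surface at distance $\ell$ outside $\Omega$. For each $y$, take the multiple of the fundamental solution with pole $y$ whose squared gradient is $2\ell^{-1/6}(\ell/|x-y|)^{2n-2}$. Denote these functions by $h_{J+1},\dots,h_{J'}$, and put $w=w_k=\frac12\sum_{j>J}|\nabla h_j|^2$.

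A ball of radius $R\ge\ell$ contains at most $C(R/\ell)^{n-1}$ poles, and each boundary point is within $2\ell$ of a pole. Therefore $w\le C\ell^{-1/6}(1+d/\ell)^{1-n}$, and
\begin{equation}\label{eq:wall}
\|w\|_3\le C\ell^{1/6},\qquad w\ge c\,\ell^{-1/6}\quad\text{on }\partial\Omega .
\end{equation}
An orthogonal transformation of the family $(h_j)_{j>J}$ does not change $w$. We may thus assume that their gradients are orthogonal in $L^2(\Omega)$.

\emph{Step 2: the free energy inequality.} On $[k,k+1]$ set
\[
H(t,x)=\sqrt2\sum_{j=1}^{J'}\sin(2\pi j\omega t)\,h_j(x),\qquad\varphi=h_0+\partial_tH .
\]
Then $H$ vanishes at integer times. Both $H$ and $q=\frac12|\nabla H|^2-\frac12\sum_{j=1}^{J'}|\nabla h_j|^2$ have period $1/\omega$ and mean zero. In the variable $p=v+\nabla H$, the function $g(t,x,p)=f(t,x,v)$ is transported by
\begin{equation}\label{eq:char}
\dot x=p-\nabla H,\qquad\dot p=D^2H\,p-\nabla(q+\Psi+w+U).
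\end{equation}
Write $-\log F_\Psi=\frac12|p|^2+\Psi+U_\Psi+c_0$. Up to an additive constant, $\cF(g)+\int w\rho$ equals
\[
\iint\Big(g\log g-g+\big(\tfrac12|p|^2+\Psi+w+c_0\big)g\Big)+\frac12\|\nabla U\|_2^2 .
\]
On $\partial\Omega$, where $U_\Psi=0$, the integrand is at least $-F_\Psi e^{-w}$. Since $|p|^2-|v|^2$ is affine in $v$, we may add the exact balance laws of Section \ref{sec:model} to \eqref{eq:energy}. Using $w_k\ge0$, we obtain
\begin{equation}\label{eq:free}
\cF(g(t))\le\mathcal R(t):=\cF(f(0))+\sum_{0\le k<t}\Big(\int w_k\rho(k)\,dx+D_k\Big)+\int_0^tQ\,ds,
\end{equation}
where
\begin{align*}
D_k&=\int_k^{k+1}\!\!\int_{\Sigma_+}|v|\,F_\Psi(x,p)e^{-w}\le CM\sup_{\partial\Omega}(M+\sqrt w)e^{-w},\\
Q&=\iint\big(p\cdot D^2H\,p-p\cdot\nabla q-\nabla H\cdot\nabla(\Psi+w)\big)g-\int\rho\,\nabla H\cdot\nabla U .
\end{align*}

Suppose that $\mathcal R\le3$ up to some time $t\in[k,k+1]$. The inequality $g\psi\le g\log(g/F_\Psi)-g+F_\Psi e^\psi$, with $\psi=1+|p|^2/4$, and the bound $g\le M$ give
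\begin{equation}\label{eq:apriori}
\iint(1+|p|^2)g\le C,\qquad\|\rho\|_{5/3}+\|\nabla U\|_3\le CM
\end{equation}
up to that time. By \eqref{eq:wall}, we can fix $N_1$ so that
\begin{equation}\label{eq:N1}
\int w_k\rho(k)\,dx+D_k+M\|w_k\|_1^{1/2}\le P^{-2}/2 .
\end{equation}
From now on, $J'$ and the spatial $C^3$ norm of $H$ are at most $P^C$, independently of $\omega$.

\emph{Step 3: the third moment.}
Let $D=\sup_\Omega|x|$ and $m=(D|p|-x\cdot p)\min(|p|,R)$. Then $m\ge0$ and $|\nabla_pm|\le C\min(|p|,R)$. Put $Y=\int|p|^2\min(|p|,R)\,g\,dp$. In the balance law for $mg$, the final value and the outflow are nonnegative. Hence \eqref{eq:char} and \eqref{eq:apriori} give
\[
\int_k^t\!\!\int Y\le P^C+C_0\int_k^t\!\!\int|\nabla U|\int\min(|p|,R)\,g\,dp .
\]
For each $L>0$, the innermost integral is at most $CML^{n+1}+L^{-2}Y$. With $L^2=2C_0|\nabla U|$, the last term is at most the integral of $Y/2+CM|\nabla U|^{(n+3)/2}$. Since $(n+3)/2\le3$, we can use \eqref{eq:apriori} and let $R\to\infty$ to get
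\begin{equation}\label{eq:third}
\int_k^t\!\!\iint|p|^3g\le P^C .
\end{equation}

\emph{Step 4: averaging.}
In the first integral of $Q$, insert a smooth cutoff supported in $\{d\ge\delta,\ |p|\le2/\delta\}$ and equal to one on $\{d\ge2\delta,\ |p|\le1/\delta\}$. The error in $\int_k^tQ$ is at most $P^C\delta^{1/6}$. Indeed, we can use \eqref{eq:third} where $|p|>\delta^{-1/6}$, and $g\le M$ in the rest of the boundary layer. What remains has the form $\iint a(\omega t,x,p)\,g$, with $a$ periodic and of mean zero in its first argument. Let $\tilde a(s)=\int_0^sa$. Testing the equation with $\omega^{-1}\tilde a(\omega t,x,p)$ bounds the time integral of this term by $(P/\delta)^C/\omega$.

The second integral of $Q$ is the integral of $\nabla H(x)\cdot\nabla_xG(x,y)$ against $\rho(x)\rho(y)$. Cut off this kernel at distance $\delta$ from the diagonal and from the boundary of $\Omega\times\Omega$. We have
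\[
\big\||x|^{1-n}\big\|_{L^{5/4}(|x|<2\delta)}\le C\delta^{2/5},\qquad
\|\rho\|_{L^{3/2}(d<2\delta)}\le CM\delta^{1/15},
\]
and $|x|^{1-n}\in L^{15/11}_{\rm loc}$. By Young's convolution inequality, the error is at most $P^C\delta^{1/15}$. The truncated kernel has mean zero in time. We treat it as before, using the continuity equation for $\rho(x)\rho(y)$, whose current has $L^1$ norm at most $P^C$. Altogether,
\[
\Big|\int_k^tQ\,ds\Big|\le P^C\delta^{1/15}+(P/\delta)^C/\omega\le P^{-2}/2
\]
for suitable $N_2$ and $N_3$.

Thus, as long as $\mathcal R\le3$, its increase on the $k$-th interval is at most $P^{-2}\le\eps^2/(2k+2)^2$. The function $\mathcal R$ is continuous except for the jumps just after integer times, which are covered by \eqref{eq:N1}. A continuity argument gives $\cF(g(t))\le\cF(f(0))+\eps^2$ for all $t$.

The relative entropy dominates $\|\sqrt g-\sqrt{F_\Psi}\|_2^2$, so $\|g-F_\Psi\|_1\le C\cF(g)^{1/2}$. By orthogonality, the terms with $j>J$ in $\nabla H$ have total $L^2$ norm at most $2\|w\|_1^{1/2}$. By \eqref{eq:N1}, dropping them changes $F_\Psi(x,v+\nabla H)$ by at most $C\eps$ in $L^1$. This proves the estimate with $c_j=-\sqrt2\sin(2\pi j\omega t)$. Finally, $|\varphi|\le P^C\omega$.
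\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
In \eqref{eq:paul}, discard the terms with zero gradient, normalize $h_j(0)=0$ for $j\ge1$, and put $\beta_0^2=\sum_{j\ge1}\|\nabla h_j\|_2^2$. Let $\mathsf h$ be the random function equal to $\beta_0h_j/\|\nabla h_j\|_2$ with probability $\|\nabla h_j\|_2^2/\beta_0^2$; if $\beta_0=0$, take $\mathsf h=0$. Then $u=h_0+\frac12\mathbb E|\nabla\mathsf h|^2$ and $h_0\in L^1$.

Let $\lambda=1-\eps$. By convexity, $\lambda\Omega$ has distance at least $c\eps$ from $\partial\Omega$. Hence $h_0(\lambda x)$ and $\mathsf h(\lambda x)$ have $C^3(\overline\Omega)$ norms at most $\eps^{-C}$. The average of $J$ independent copies of $|\nabla\mathsf h|^2(\lambda x)$ has variance at most $\eps^{-C}/J$ in the Hilbert space $H^2(\Omega)\subset L^\infty(\Omega)$. For some $J\le\eps^{-C'}$ and some sample, the functions $h_0(\lambda x)$ and $\lambda^{-1}J^{-1/2}\mathsf h_i(\lambda x)$ therefore define a potential \eqref{eq:psi} with
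\[
\|\Psi-u(\lambda\,\cdot)\|_\infty\le\eps .
\]
Since $\|u(\lambda\,\cdot)-u\|_1\le C\eps$, Lemma \ref{lem:pb} gives $\|F_\Psi-F_u\|_1\le C\eps$ and $\rho_\Psi\le C$.

Make the $J$ gradients orthogonal in $L^2$, as in Step 1. We still have $M\le\eps^{-C}$, and the drift in Theorem \ref{thm:rf} satisfies $\|b\|_2^2\le2\lambda^{-n}\beta_0^2\le4\beta_0^2$. Applying that theorem with $f(0)=F_\Psi$ gives accuracy $C\eps$ for the class $\cB_{2\beta_0}$. It remains to replace $\eps$ by $\eps/C$.
\end{proof}

\section{Construction of virtual electrodes}
\label{sec:tree}

We now approximate an arbitrary design, outside a set of small volume, by a potential of the form \eqref{eq:psi}. A \emph{chain} is a sequence of balls $B(z_i,r_i)$, $0\le i\le S$, with $r_i\le r_{i+1}\le1$ and $|z_{i+1}-z_i|\le r_{i+1}$. The next lemma is Runge's pole pushing, with its cost recorded.

\begin{lemma}\label{lem:push}
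Given a chain, let $h$ be harmonic in $\R^n\setminus\{z_0\}$ and vanish at infinity. Assume that $|h|\le e^L$ outside $B(z_0,r_0)$, where $L\ge\max(1,|\log r_0|)$. Then there is a function $\tilde h$, harmonic in $\R^n\setminus\{z_S\}$, such that, with $C=C(n)$,
\begin{align*}
|\tilde h|&\le\exp(C^SL)&&\text{outside }B(z_S,r_S),\\
|\tilde h-h|+|\nabla(\tilde h-h)|&\le e^{-L}&&\text{outside }\textstyle\bigcup_iB(z_i,4r_i).
\end{align*}
\end{lemma}
\begin{proof}
Since $B(z_0,r_0)\subset B(z_1,2r_1)$, we can expand $h=\sum_kY_k$ in exterior spherical harmonics about $z_1$, outside the latter ball. For $|x-z_1|\ge r_1$, the individual terms satisfy
\[
|Y_k(x)|+r_1|\nabla Y_k(x)|\le C(1+k)^ne^L\Big(\frac{2r_1}{|x-z_1|}\Big)^{k+n-2}.
\]
Truncate the series at $k\le C'L$. If $C'=C'(n)$ is large, the $C^1$ error outside $B(z_1,4r_1)$ is at most $e^{-2L}$. The truncated sum vanishes at infinity and is bounded by $e^{CL}$ outside $B(z_1,r_1)$, for some $C\ge2$. Repeat this step along the chain. The total error is at most $\sum_{i\ge0}\exp(-2C^iL)\le e^{-L}$.
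\end{proof}

\begin{theorem}\label{thm:tree}
Let $u\in H^1(\Omega)\cap L^\infty(\Omega)$. For small $\eps$ there are a potential $\Psi$ as in \eqref{eq:psi} and a set $\cN$ of volume at most $C\eps$ such that
\[
\Psi\ge-C\ \text{ in }\Omega,\qquad\|\Psi-u\|_{L^1(\Omega\setminus\cN)}\le C\eps,\qquad\sum_{j=1}^J|\nabla h_j|\le\eps\ \text{ in }\Omega\setminus\cN,
\]
and $\log\log M\le C\eps^{-1/(n-1)}|\log\eps|^{n/(n-1)}$.
\end{theorem}
\begin{proof}
Extend $u$ and mollify it at scale $\eps$. This gives a smooth function $u_\eps$, supported in a fixed cube $Q_0\supset\Omega$, with $|u_\eps|\le C$, $|\nabla u_\eps|\le C/\eps$ and $\|u_\eps-u\|_{L^1(\Omega)}\le C\eps$. Set
\[
K=\lceil4\log_2(1/\eps)\rceil,\qquad\delta=(\eps/K)^{1/(n-1)} .
\]

\emph{Step 1: the tree.}
For $1\le k\le K$, join the centre of each dyadic subcube of $Q_0$ of generation $k$ to the centre of its parent. Assign to this segment the radius $\delta2^{-k}$. Join the centre of $Q_0$ to a fixed point at distance $5$ from $\Omega$ by a segment of radius $\delta$. Subdivide each segment into at most $C/\delta$ pieces no longer than its radius.

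Each cube $Q$ of generation $K$ now determines a chain from its centre $y_Q$ to the exterior point, with $S\le CK/\delta$ steps. Let $\cN_0$ and $\cN$ be the unions, over all these chains, of the balls $B(z_i,4r_i)$ and $B(z_i,10r_i)$, respectively. Then
\[
|\cN|\le C\sum_{k=0}^K2^{nk}\,2^{-k}(\delta2^{-k})^{n-1}\le CK\delta^{n-1}=C\eps .
\]
The total number of balls, counted in every chain, is at most $\eps^{-C}$.

\emph{Step 2: the static field.} In the representation
\[
u_\eps(x)=\frac1{|\mathbb S^{n-1}|}\sum_Q\int_Q\frac{x-y}{|x-y|^n}\cdot\nabla u_\eps(y)\,dy,
\]
replace $y$ by $y_Q$ in the kernel. We obtain a sum of dipoles located at the points $y_Q$. Let $x\in\Omega\setminus\cN_0$. The cubes within distance $C2^{-K}$ of $x$ contribute an error of at most $C\eps^{-1}2^{-K}\delta^{1-n}$, and the others at most $C\eps^{-1}2^{-K}K$. The total error is at most $CK\eps^2\le\eps$.

Push each dipole along its chain by Lemma \ref{lem:push}, with $L=C|\log\eps|$, and let $h_0$ be the sum of the results. It is harmonic near $\overline\Omega$, and
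\begin{equation}\label{eq:h0}
|h_0-u_\eps|\le2\eps\ \text{ in }\Omega\setminus\cN_0,\qquad
\Lambda:=3+\|h_0\|_{C^3(\overline\Omega)}\le\exp\exp(CK/\delta).
\end{equation}

\emph{Step 3: the shield.}
Inside $\cN_0$ the function $h_0$ may be very negative, and we compensate for this with a ponderomotive term. Let $m=\lceil C_1\log(\Lambda/\eps)\rceil$, with $C_1$ large. For each ball $B(z,r)$ of each chain, take an orthonormal basis of the real exterior spherical harmonics of degree $m$ about $z$. It has at most $2m+1$ elements $Y_l$. By rotation invariance, after multiplication by a common constant,
\begin{equation}\label{eq:mult}
\Big(\sum_l|\nabla Y_l(x)|^2\Big)^{1/2}=\Lambda\Big(\frac{5r}{|x-z|}\Big)^{m+n-1}.
\end{equation}
Push each $Y_l$ along the rest of the chain, with $L=Cm$. Let $h_1,\dots,h_J$ be all the functions so obtained. Their number and their $C^3(\overline\Omega)$ norms are at most $\exp\exp(CK/\delta)$. Outside $\cN$,
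\[
\sum_{j=1}^J|\nabla h_j|\le\eps^{-C}(2m+1)\big(\Lambda2^{-m}+e^{-m}\big)\le\eps .
\]

Now let $x\in\Omega\cap\cN_0$. Choose a chain for which $x\in B(z_i,4r_i)$ for some $i$, and take the \emph{last} such $i$. It is not the final index, because the final enlarged ball misses $\Omega$. We have $|x-z_{i+1}|\le5r_{i+1}$, so the quantity \eqref{eq:mult} for the ball $B(z_{i+1},r_{i+1})$ is at least $\Lambda$ at $x$. By the choice of $i$, the error estimate of Lemma \ref{lem:push} applies at $x$ to the functions pushed from this ball. Hence
\[
\Psi(x)\ge-(\Lambda-3)+\tfrac12(\Lambda-1)^2\ge0 .
\]
In $\Omega\setminus\cN_0$ we have $\Psi\ge h_0\ge-C$, and in $\Omega\setminus\cN$ we have $|\Psi-u_\eps|\le3\eps$, by \eqref{eq:h0}. Lemma \ref{lem:pb} gives $\rho_\Psi\le C$. Since $K/\delta=\eps^{-1/(n-1)}K^{n/(n-1)}$, the bound on $M$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
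For the potential just constructed, $\|e^{-\Psi}-e^{-u}\|_1\le C\eps$. Thus $\|F_\Psi-F_u\|_1\le C\eps$ by Lemma \ref{lem:pb}. Apply Theorem \ref{thm:rf} with $f(0)=F_\Psi$. Its drift satisfies $|b|\le\sqrt2\,\eps$ outside $\cN$, and $\cN$ carries mass at most $C\eps$. The drift can therefore be dropped, and $\|f(t)-F_u\|_1\le C\eps$ for all $t\ge0$. Replace $\eps$ by $\eps/C$.
\end{proof}

\section{Necessary conditions for arbitrary controls}
\label{sec:lower}

Let $\varphi$ be any control that holds $F_u$ with accuracy $\eps$ on $[0,1]$. In this section we use the equation only in the interior of $\Omega$. We keep the potential $U$ of the given solution, for which $\|\nabla(U(t)-U_u)\|_1\le C\eps$, and we replace $f$ by $\min(f,\|F_u\|_\infty)$. By renormalization, the new function solves the same linear transport equation. It still satisfies \eqref{eq:hold}.

Define the impulse of the control, and its oscillation on a closed interval $I\subset[0,1]$, by
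\[
H(t,x)=\int_0^t\big(\varphi(s,x)-\varphi(s,0)\big)ds,\qquad
O(x,I)=\max_{s,t\in I}|\nabla H(t,x)-\nabla H(s,x)| .
\]
Fix a small $d_0\in(0,1)$. Constants may now depend on $d_0$, $u$ and $\cB$, but not on $\eps$ or $\varphi$. For a constant $\eta>0$ to be chosen, call a ball $B$ of radius $r$ \emph{quiet} at time $t$ if
\[
\int_B\int\big|f(t,x,v)-F_u(x,v-b(t,x))\big|\,dv\,dx\le\eta r^n,
\]
and \emph{disturbed} otherwise. By \eqref{eq:hold}, disjoint balls that are disturbed at the same time satisfy
\begin{equation}\label{eq:pack}
\sum r_i^n\le\eps/\eta .
\end{equation}

We use the following known propagation of smallness from sets of positive measure \cite{Vessella,LM}. There are $\gamma\in(0,1)$ and $C$, depending only on $n$, with this property. If $h$ is harmonic with $|h|\le M$ in $B(x,r)$, and $|h|\le m$ on a measurable subset of $B(x,r/4)$ of at least half its volume, then
\begin{equation}\label{eq:three}
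|h(x)|\le Cm^\gamma M^{1-\gamma}.
\end{equation}
Here and in the rest of the section, $M$ denotes a free parameter.

\begin{lemma}\label{lem:quiet}
There are $\eta,\eta',C_2>0$ such that the following holds. Let $B=B(x,r)\subset\{d\ge d_0\}$, $r\le1$ and $M\ge1$. Suppose that $O(\cdot,I)\le M$ in $B$ and $|I|M^2\le\eta'r^n$. If $B$ is quiet at two times $s,t\in I$, then
\[
|\nabla H(t,x)-\nabla H(s,x)|\le C_2M^{1-\gamma}.
\]
\end{lemma}
\begin{proof}
We have $0<\rho_-\le\rho_u\le\rho_+$ for some constants $\rho_\pm$, and $|b|\le\beta$ on $\{d\ge d_0\}$. Given $\eta\le1/2$, choose $L>\beta$ so that the standard Gaussian measure of $\{|v|>L-\beta\}$ is at most $\eta$. Let $\zeta(v)$ be a cutoff between the radii $L$ and $2L$, and $\chi(y)$ a cutoff between $B(x,r/4)$ and $B(x,r/2)$. Put
\[
X(t',y)=\nabla H(t',y)-\nabla H(s,y),\qquad Z(t')=\iint\chi(y)\,\zeta(v+X(t',y))\,f(t',y,v)\,dy\,dv .
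\]
Since $\partial_{t'}X=\nabla\varphi$, the control cancels in the derivative:
\[
Z'=\iint\Big(\zeta\,v\cdot\nabla\chi+\chi\,\nabla\zeta\cdot(DX\,v-\nabla U)\Big)f .
\]
On the support of the integrand, $|v|\le M+2L$ and, by harmonicity, $|DX|\le CM/r$. The velocities range over a set of bounded measure, and $f$ is bounded. Thus $|Z'|\le C_LM^2$, and $|Z(t)-Z(s)|\le C_L\eta'r^n$.

Let $E=\{y\in B(x,r/4):|X(t,y)|>3L\}$. For $y\in E$, the function $\zeta(v+X(t,y))$ is supported in $\{|v|\ge L\}$. Quietness at $s$ and $t$ gives
\[
Z(s)\ge(1-\eta)\int\chi\rho_u-\eta r^n,\qquad
Z(t)\le\int\chi\rho_u-\frac{\rho_-}2|E|+\eta r^n .
\]
Hence $|E|\le(C\eta+C_L'\eta')r^n$, where $C$ is independent of $L$. Choose first $\eta$ and then $\eta'$ so that $E$ fills at most half of $B(x,r/4)$. Now apply \eqref{eq:three} to the components of $X(t,\cdot)$.
\end{proof}

We say that a pair $(x,I)$ has \emph{level} $\tau$ if $|I|\le\tau$ and $O(x,I)\ge\tau^{-1/8}$. Put $\theta=\gamma^2/32$. The next lemma passes from one such pair to a stronger and faster one. If the two points are not very close, it also produces a ball that stays disturbed during the whole of the new time interval.

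\begin{lemma}\label{lem:step}
Let $\tau$ and $\eps$ be sufficiently small, and let $(x,I)$ have level $\tau$, with $d(x)\ge2d_0$. Then there is a pair $(x',I')$ of level $\tau^{1+\gamma/10}$, with $I'\subset I$ and $|x'-x|\le d_0$, for which one of the following holds:
\begin{enumerate}
\item[(a)] $|x'-x|\le\tau^\theta$;
\item[(b)] $|x'-x|\le2r$, for some $r$ such that $B(x,r)$ is disturbed at every time in $I'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that $\tau^\theta$ and $2(\eps/\eta)^{1/n}$ are at most $d_0$. Set $M=\tau^{-(1+\gamma)/8}$, $r_k=2^k\tau^\theta$ and $I_0=I$. We construct decreasing intervals $I_k$ such that $O(x,I_k)\ge4^{-k}\tau^{-1/8}$ and, for $k\ge1$, the ball $B(x,r_{k-1})$ is disturbed throughout $I_k$. By \eqref{eq:pack}, this implies $r_k\le d_0$. We stop as soon as $O(x',I_k)>M$ for some $x'\in B(x,r_k)$.

Suppose that we have not stopped at step $k$. Since $|I_k|M^2\le\tau^{1/2}\le\eta'r_k^n$, Lemma \ref{lem:quiet} applies to $B(x,r_k)$ and $I_k$. Write $O_k=O(x,I_k)$. From $r_k\le1$ we get $4^k\le\tau^{-2\theta}$, and so, for small $\tau$,
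\[
C_2M^{1-\gamma}=C_2\,\tau^{-1/8+\gamma^2/8}\le\tfrac18\,\tau^{-1/8+\gamma^2/16}\le O_k/8 .
\]
If $B(x,r_k)$ is never quiet in $I_k$, take $I_{k+1}=I_k$. Otherwise let $s\in I_k$ be a quiet time, and consider the continuous function
\[
\psi(t)=|\nabla H(t,x)-\nabla H(s,x)| .
\]
It vanishes at $s$, is at most $O_k/8$ at all quiet times in $I_k$, and reaches $O_k/2$ somewhere in $I_k$. There is therefore a closed interval $I_{k+1}\subset I_k$ on which $\psi\ge O_k/4$, and on which $\psi$ takes both values $O_k/4$ and $O_k/2$. This interval has the required properties.

Since $r_k\le d_0$, the construction stops at some $k$. Put $\tau'=\tau^{1+\gamma/10}$ and divide $I_k$ into at most $2\tau/\tau'$ intervals of length at most $\tau'$. Oscillation is subadditive, so one of them, $I'$, satisfies
\[
O(x',I')\ge\frac{M\tau'}{2\tau}=\tfrac12\,\tau^{-1/8-\gamma/40}\ge\tau^{-1/8-\gamma/80}=(\tau')^{-1/8}.
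\]
If $k=0$ we have (a). Otherwise we have (b) with $r=r_{k-1}$.
\end{proof}

\begin{theorem}\label{thm:loglog}
For each small $d_0>0$ there are $c,C>0$ such that, for small $\eps$, the following holds. If $\varphi$ holds $F_u$ with accuracy $\eps$ on $[0,1]$ and
\[
\|\varphi\|_{L^\infty((0,1)\times\Omega)}\le A:=\exp\exp\big(c\,\eps^{-1/(n-1)}\big),
\]
then $|\nabla H|\le C$ on $[0,1]\times\{d\ge3d_0\}$.
\end{theorem}
\begin{proof}
Fix $\tau_0$ so small that Lemma \ref{lem:step} applies, and that the numbers $\tau_{j+1}=\tau_j^{1+\gamma/10}$ satisfy $\sum_j\tau_j^\theta\le d_0/4$. It suffices to show that no pair $(x_0,I_0)$ with $d(x_0)\ge3d_0$ has level $\tau_0$. Subadditivity then gives $|\nabla H|\le2\tau_0^{-9/8}$.

Suppose that there is such a pair. Iterating Lemma \ref{lem:step}, we obtain pairs $(x_j,I_j)$ of level $\tau_j$, with nested intervals, and we can continue as long as $d(x_j)\ge2d_0$. Interior estimates give
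\[
\tau_j^{-1/8}\le O(x_j,I_j)\le CA .
\]
So the iteration reaches a point with $d(x_N)<2d_0$ after $N\le C\log\log A$ steps.

The closed balls about $x_j$, $j<N$, of radius $\tau_j^\theta$ in case (a) and $2r_j$ in case (b), form a connected set of diameter at least $d_0$. At any time in $I_N$, all the balls $B(x_j,r_j)$ of case (b) are disturbed \emph{simultaneously}. Select a disjoint subfamily such that each of these balls meets a selected ball of no smaller radius. The selected balls, enlarged four times, cover all the doubled balls. By H\"older's inequality and \eqref{eq:pack},
\[
d_0\le2\sum_j\tau_j^\theta+8\sum_{\rm selected}r_j\le\frac{d_0}2+8N^{1-1/n}(\eps/\eta)^{1/n}.
\]
Thus $N\ge c'\eps^{-1/(n-1)}$, with $c'$ independent of $c$. This is a contradiction if $c$ is small.
\end{proof}

It remains to show that controls with locally bounded impulse can only produce potentials of Paul type.

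\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Suppose that the estimate fails for every $c>0$. Then there are $\eps_k\to0$ and controls $\varphi_k$, holding $F_u$ with accuracy $\eps_k$, such that
\[
\eps_k^{1/(n-1)}\log\log(3+\|\varphi_k\|_\infty)\to0 .
\]
We prove that $u\in\cP$. By Theorem \ref{thm:loglog} and harmonicity, the impulses $H_k$ and all their spatial derivatives are bounded on $[0,1]\times\Omega'$, for each $\Omega'\Subset\Omega$. Along a subsequence, locally in the weak-$*$ sense and with all spatial derivatives,
\[
H_k\rightharpoonup H,\qquad\tfrac12|\nabla(H_k-H)|^2\rightharpoonup\Theta .
\]
In particular, $\frac12|\nabla H_k|^2\rightharpoonup\frac12|\nabla H|^2+\Theta$.

The function $g_k(t,x,p)=f_k(t,x,p-\nabla H_k)$ solves the Liouville equation with Hamiltonian $\frac12|p-\nabla H_k|^2+U_k$. Its integrals against test functions are equi-Lipschitz in $t$. We may therefore assume that $g_k(t)$ converges weakly for every $t$.

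Put $a_k=b_k+\nabla H_k$. By \eqref{eq:hold}, $\|g_k(t)-F_u(x,p-a_k)\|_1\le\eps_k$. The fields $a_k(t,\cdot)$ are locally bounded and locally equi-Lipschitz, uniformly in $t$. Any limit of them is determined by the weak limit of $g_k(t)$. Hence $a_k(t)\to a(t)$ locally uniformly for every $t$, with $a(0)=0$, and
\[
g_k\to g=F_u(x,p-a)\quad\text{in }L^1_{\rm loc}.
\]
The $g_k$ are bounded and $\nabla U_k\to\nabla U_u$ in $L^1$. So $g$ solves the Liouville equation with Hamiltonian $\frac12|p-\nabla H|^2+\Theta+U_u$.

Since $u\in H^1\cap L^\infty$, the derivatives of $g$ in $x$ and $p$ are locally square integrable. By the equation, so is $\partial_tg$. As $g$ is locally bounded below, we can write the equation almost everywhere for $\log g$. With $\xi=p-a$ and $b=a-\nabla H$, it reads
\[
\xi\cdot\big(\partial_ta+Db\,(\xi+b)+\nabla(\Theta-u)\big)=b\cdot\nabla(u+U_u).
\]
This is a polynomial identity in $\xi$. Its quadratic part says that $Db$ is antisymmetric. Its linear part then gives
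\begin{equation}\label{eq:a}
\partial_ta=\nabla\big(u-\Theta+\tfrac12|b|^2\big).
\end{equation}
Since $a(0)=0$, the field $a$ is a gradient. Thus $Db=Da-D^2H$ is also symmetric, so $Db=0$ and $\dive a=\Delta H=0$. Taking the divergence of \eqref{eq:a} and integrating in time, we find that $u-\int_0^1\Theta\,dt$ is harmonic.

Along a further subsequence, the kernels
\[
\int_0^1(H_k-H)(t,x)\,(H_k-H)(t,y)\,dt
\]
converge, locally with all derivatives, to a positive semidefinite kernel that is harmonic in each variable. Its reproducing kernel Hilbert space is separable and consists of harmonic functions. If $(h_j)_{j\ge1}$ is an orthonormal basis of this space, the kernel equals $\sum_jh_j(x)h_j(y)$. The partial sums are harmonic and locally bounded, so we can apply $\nabla_x\cdot\nabla_y$ term by term. At $x=y$ this gives
\[
\int_0^1\Theta\,dt=\frac12\sum_{j\ge1}|\nabla h_j|^2 .
\]
Finally, $\nabla(H_k-H)=(a_k-a)-(b_k-b)$, where $a_k\to a$ in $L^2_{\rm loc}$ and $b_k\rightharpoonup b$. Since $\cB$ is bounded in $L^2(\Omega)$, it follows that $\Theta\in L^1((0,1)\times\Omega)$. Thus $u$ has the form \eqref{eq:paul}.
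\end{proof}

For $\cB=\{0\}$ the last step gives $\Theta=0$. If no drift is tolerated, the lower bound therefore holds for every design that is not harmonic.

\section{Application to optimal designs}
\label{sec:opt}

For harmonic $h$ we have $\Delta^k|\nabla h|^2=2^k|D^{k+1}h|^2$. Hence every $u\in\cP$ is smooth in $\Omega$ and satisfies $\Delta^ku\ge0$ for all $k\ge1$. The well $u=|x|^2$ is of Paul type, being a positive multiple of $\sum_{i<j}|\nabla(x_ix_j)|^2$. The well $u=|x|^2-\delta|x|^4$ is not, for any $\delta>0$. Thus an arbitrarily small quartic correction changes the growth of the minimal voltage from polynomial to doubly exponential.

We now turn to the optimization problems of \cite{BIM} in dimensions two and three. Given a valley function $V\in L^\infty(\Omega)$ and $\alpha>0$, one minimizes
\[
\hat J(u)=\int_\Omega V\rho_u\,dx+\frac\alpha2\|u\|_{H^1(\Omega)}^2
\]
over $\{u\in H^1_0(\Omega):M_1\le u\le M_2\}$. Alternatively, one minimizes the same functional with the $H^2$ norm over $H^2_0(\Omega)$. In both cases the admissible potentials belong to $H^1\cap L^\infty$.

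\begin{theorem}
Let $u\ne0$ be a local minimizer of either problem. Then $u\notin\cP$. Consequently, for every drift class,
\[
\lim_{\eps\to0}\frac{\log\log\log A(\eps)}{\log(1/\eps)}=\frac1{n-1}.
\]
\end{theorem}
\begin{proof}
Suppose that $u\in\cP$, so that $\Delta u\ge0$. If $u\in H^2_0$, then $\int_\Omega\Delta u=0$, which forces $u=0$.

In the first problem, the admissible set is nonempty only if $M_1\le0\le M_2$. The maximum principle gives $u<0$ in $\Omega$. The functions $u_\delta=\min(u+\delta,0)$ are admissible and converge to $u$ in $H^1_0$ as $\delta\downarrow0$. Moreover,
\[
\|(u_\delta-\delta)-u\|_1\le\delta\,|\{u>-\delta\}|=o(\delta).
\]
Adding a constant to a potential does not change the density, so Lemma \ref{lem:pb} gives $\|\rho_{u_\delta}-\rho_u\|_1=o(\delta)$. On the other hand, $|\nabla u_\delta|\le|\nabla u|$ and
\[
\|u_\delta\|_2^2=\|u\|_2^2-2\delta\|u\|_1+O(\delta^2).
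\]
Hence $\hat J(u_\delta)\le\hat J(u)-\alpha\delta\|u\|_1+o(\delta)$, which contradicts minimality. The limit follows from Theorem \ref{thm:main}.
\end{proof}

\section*{Conclusion}

Every Maxwellian equilibrium designed by a bounded $H^1$ potential can be held, to any accuracy and from a prepared initial state, by voltages on the wall. Designs of Paul type need only a polynomial voltage when their micromotion is tolerated. All other designs, including the nonzero optimal designs of \cite{BIM}, need a doubly exponential voltage, whatever the waveform. For a design that is to be implemented accurately by wall electrodes, this identifies the convex cone $\cP$ as the appropriate admissible set.

The two bounds for $\log\log A(\eps)$ differ by the factor $|\log\eps|^{n/(n-1)}$, and we do not know whether it can be removed. We also leave open whether a voltage bounded uniformly in time suffices on an infinite horizon, and what the cost is when only the spatial density is prescribed.

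\begin{thebibliography}{99}
\bibitem{BIM} A. Borz\`i, G. Infante, G. Mascali. Optimal design of equilibrium solutions of the Vlasov-Poisson system by an external electric field. arXiv:2402.09306, 2024.
\bibitem{BIMS} A. Borz\`i, G. Infante, G. Mascali, R. Scida. Analysis and optimal design of equilibria in the Vlasov-Poisson system. arXiv:2607.25698, 2026.
\bibitem{Earnshaw} S. Earnshaw. On the nature of the molecular forces which regulate the constitution of the luminiferous ether. \emph{Trans. Cambridge Philos. Soc.} 7, 1842.
\bibitem{Paul} W. Paul. Electromagnetic traps for charged and neutral particles. \emph{Rev. Mod. Phys.} 62, 1990.
\bibitem{GM} A. V. Gaponov, M. A. Miller. Potential wells for charged particles in a high-frequency electromagnetic field. \emph{Sov. Phys. JETP} 7, 1958.
\bibitem{Gerlich} D. Gerlich. Inhomogeneous RF fields: a versatile tool for the study of processes with slow ions. \emph{Adv. Chem. Phys.} 82, 1992.
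\bibitem{Wes} J. H. Wesenberg. Field configurations for field-free RF trap networks. arXiv:2605.02332, 2026.
\bibitem{Glass} O. Glass. On the controllability of the Vlasov-Poisson system. \emph{J. Differential Equations} 195, 2003.
\bibitem{GHK} O. Glass, D. Han-Kwan. On the controllability of the Vlasov-Poisson system in the presence of external force fields. \emph{J. Differential Equations} 252, 2012.
\bibitem{Knopf} P. Knopf. Optimal control of a Vlasov-Poisson plasma by an external magnetic field. \emph{Calc. Var. Partial Differential Equations} 57, 2018.
\bibitem{ELWY} L. Einkemmer, Q. Li, L. Wang, Y. Yang. Suppressing instability in a Vlasov-Poisson system by an external electric field through constrained optimization. \emph{J. Comput. Phys.} 498, 2024.
\bibitem{FSS} E. Fr\'enod, F. Salvarani, E. Sonnendr\"ucker. Long time simulation of a beam in a periodic focusing channel via a two-scale PIC-method. \emph{Math. Models Methods Appl. Sci.} 19, 2009.
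\bibitem{CCD} M. J. C\'aceres, J. A. Carrillo, J. Dolbeault. Nonlinear stability in $L^p$ for a confined system of charged particles. \emph{SIAM J. Math. Anal.} 34, 2002.
\bibitem{Gardiner} S. J. Gardiner. \emph{Harmonic Approximation}. Cambridge University Press, 1995.
\bibitem{Ikehata} M. Ikehata. A new formulation of the probe method and related problems. \emph{Inverse Problems} 21, 2005.
\bibitem{Domar} Y. Domar. On the existence of a largest subharmonic minorant of a given function. \emph{Ark. Mat.} 3, 1957.
\bibitem{Logunov} A. Logunov. On the higher-dimensional harmonic analog of the Levinson $\log\log$ theorem. \emph{C. R. Math. Acad. Sci. Paris} 352, 2014.
\bibitem{GL} D. Gogny, P.-L. Lions. Sur les \'etats d'\'equilibre pour les densit\'es \'electroniques dans les plasmas. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 23, 1989.
\bibitem{DD} L. Desvillettes, J. Dolbeault. On long time asymptotics of the Vlasov-Poisson-Boltzmann equation. \emph{Comm. Partial Differential Equations} 16, 1991.
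\bibitem{BA} N. Ben Abdallah. Weak solutions of the initial-boundary value problem for the Vlasov-Poisson system. \emph{Math. Methods Appl. Sci.} 17, 1994.
\bibitem{DL} R. J. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.} 98, 1989.
\bibitem{Mischler} S. Mischler. On the trace problem for solutions of the Vlasov equation. \emph{Comm. Partial Differential Equations} 25, 2000.
\bibitem{Vessella} S. Vessella. A continuous dependence result in the analytic continuation problem. \emph{Forum Math.} 11, 1999.
\bibitem{LM} A. Logunov, E. Malinnikova. Quantitative propagation of smallness for solutions of elliptic equations. \emph{Proceedings of the International Congress of Mathematicians}, Rio de Janeiro, 2018.
\end{thebibliography}

\end{document}
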